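\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\qr}{qr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{Effective Dimension Governs Quantization by Piecewise-Affine Regularizers:\\ Critical Points, Algorithms and Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
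\maketitle

\begin{abstract}
Piecewise-affine regularization (PAR) trains quantized models by continuous optimization. Ma and Xiao bound the number of parameters it leaves unquantized by the sample size. That bound is empty when samples outnumber parameters, and we show that its extension to nonlinear models is false. We prove that the governing quantity is the effective dimension $d_\lambda(M)=\tr M(M+\lambda I)^{-1}$. The quantization values stay fixed, and only the slopes of the regularizer receive a random shift. First, for any loss whose Hessian lies between $-M$ and $M$, with high probability \emph{every} critical point has $\widetilde O(d_\lambda(M))$ unquantized coordinates. No convexity and no assumption on the data are needed. For convex losses the logarithm disappears, and the order $d_\lambda(M)$ is attained for every $M\succ0$. Second, for an arbitrary smooth nonconvex loss, the proximal gradient method with slowly drifting slopes finds in polynomial time an approximate critical point whose quantization rate is controlled by the Hessian spectrum at that point alone. Third, in linear regression the prediction gap between PAR and ridge regression is proportional to the effective dimension instead of the number of parameters.
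\end{abstract}

\section{Introduction}

Training a quantized model means minimizing a loss $f$ over $\cQ^d$ for a discrete set $\cQ\subset\R$. Piecewise-affine regularization replaces this by the continuous problem
\begin{equation}\label{eq:paro}
\min_{x\in\R^d}\ f(x)+\lambda\Psi(x),\qquad \Psi(x)=\sum_{i=1}^d\Psi(x_i),
\end{equation}
where $\Psi$ is piecewise affine with breakpoints $\cQ$. The method is useful to the extent that the set
\[
S(x)=\{i:x_i\notin\cQ\}
\]
is small at the points that training can reach. Ma and Xiao \cite{MX} proved that for a generalized linear model with $n$ generic samples, every critical point has $|S(x)|\le n$. Thus the quantization rate $\qr(x)=1-|S(x)|/d$ is at least $1-n/d$. Three questions remain.
\begin{itemize}
\item \textbf{Many samples.} Large models are often trained with $n\ge d$. Does PAR still quantize them, and what is the role of $\lambda$?
\item \textbf{Nonlinear models.} Theorem~2 of \cite{MX} asserts the same bound for analytic models, but it fails already for $n=1$ (Proposition~\ref{prop:tight}). What is true instead?
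\item \textbf{Coarse grids.} The statistical guarantee of \cite{MX} matches ridge regression for a grid spacing of order $d^{-1/2}$. Must the grid become finer as the model grows?
\end{itemize}

We answer these questions for the problem
\begin{equation}\label{eq:tilt}
\min_{x\in\R^d}\ F_v(x):=f(x)+\lambda\Psi(x)+\lambda\ip vx ,
\end{equation}
where $v$ is Gaussian, with entries on the scale of one slope increment of $\Psi$. Each coordinate still carries a PAR with breakpoints $\cQ$, so the trained model is stored in the same format. Without such a shift, no bound in terms of curvature can hold (Proposition~\ref{prop:tight}).

Regularizers for quantization were developed in \cite{BWL,DYSZN}, and convex PARs in \cite{PARQ}. Rounding all but about $n$ weights also underlies the post-training methods of \cite{MS,DiscQuant}. The second of these uses spectral decay to control the error of a linearized model. Recent work analyzes the loss attained by straight-through training \cite{LMC} and by OPTQ \cite{GS}. We know of no earlier bound on $|S(x)|$ at critical points in terms of the effective dimension, a standard quantity in kernel regression \cite{Zhang}. The closest analogue is that the support size of the Lasso estimates its degrees of freedom \cite{ZHT}.

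Our proofs borrow several ideas. Random linear terms are known to remove degeneracy, both qualitatively \cite{DIL} and quantitatively \cite{MVV,BV}. We count critical points by the Kac--Rice method \cite{AW}, and one change of variables is modeled on the Alexandrov--Bakelman--Pucci estimate \cite{GT}. We also use offset Rademacher processes \cite{LRS}, a Gaussian mixture bound from online learning \cite{KN}, and dithering \cite{GrSt}. Our contributions are as follows.
\begin{itemize}
\item \textbf{Quantization guarantees.} If $-M\preceq\nabla^2f\preceq M$, then all critical points simultaneously have $|S(x)|=\widetilde O(d_\lambda(M))$ (Theorem~\ref{thm:main}). This is optimal up to the logarithm. Theorem~\ref{thm:local} lets the directions of high curvature depend on $x$. It yields a corrected guarantee for general supervised learning, and it covers the global minimizers of every smooth loss.
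\item \textbf{Optimization.} Assuming only smoothness, a first-order method reaches in polynomial time an approximate critical point with a spectral quantization guarantee (Theorem~\ref{thm:alg}).
\item \textbf{Statistics.} For grid spacing $q$, the squared prediction gap to ridge regression is $O(\lambda q^2d_\lambda)$ (Theorem~\ref{thm:stat}). The bound of \cite{MX} for unshifted slopes is $\lambda q^2d/2$.
\end{itemize}
Sections~\ref{sec:quant}, \ref{sec:alg} and~\ref{sec:stat} treat these topics in order, and Section~\ref{sec:end} lists open problems.

\paragraph{Notations.}
We write $\norm\cdot$ for the Euclidean and operator norms, and $\norm x_M^2=x^\top Mx$. For $M\succeq0$ we put $d_\lambda(M)=\tr M(M+\lambda I)^{-1}$. The principal submatrix on $S$ is $M_S$, and $\det M_\emptyset=1$. The standard Gaussian density in any dimension is $\gamma$. The convex conjugate of $\Psi$ is $\Psi^*$; like $\Psi$, it is summed over the coordinates of a vector. Other scalar functions act coordinatewise. The letters $C,C_1$ denote absolute constants, and $\delta\in(0,1)$.

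\section{Randomly shifted PAR and quantization guarantees}\label{sec:quant}

Throughout, $f$ is twice continuously differentiable with Hessian $H(x)$. Unless stated otherwise, $v\sim\mathcal N(0,q^2I)$ and probabilities refer to $v$ only.

\begin{assumption}[Convex PAR]\label{ass}
The increasing sequence $\cQ=\{q_k\}$ is either $q\Z$, or a finite subset of $[-R,R]$ with at least two points, where $R\ge q$. The function $\Psi$ is affine with slope $a_k$ on $[q_k,q_{k+1}]$ and is $+\infty$ outside $\operatorname{conv}\cQ$. For all $k$,
\[
q_{k+1}-q_k\le q\qquad\text{and}\qquad a_{k+1}-a_k\ge q .
\]
\end{assumption}

We impose this assumption throughout and write $\cX=(\operatorname{conv}\cQ)^d$. Any convex PAR with finitely many pieces on a compact interval satisfies it after a constant is moved between $\Psi$ and $\lambda$. The main example with $\cQ=q\Z$ is the \emph{ridge PAR}, which interpolates $t^2/2$ and has $a_k=(k+\frac12)q$. For it, $\lambda$ is the usual weight decay.

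\subsection{Optimality conditions}

Put $\zeta(x)=-\nabla f(x)/\lambda$. A point $x\in\cX$ is critical for $F_v$ if
\begin{equation}\label{eq:crit}
\zeta(x)-v\in\partial\Psi(x),\qquad\text{or equivalently}\qquad x\in\partial\Psi^*(\zeta(x)-v).
\end{equation}
The map $\partial\Psi^*$ is a quantizer: it equals $q_k$ on $(a_{k-1},a_k)$.

\paragraph{Normalization.}
Dividing $x$ and $v$ by $q$, and $F_v$ by $\lambda q^2$, reduces every statement to the case $q=\lambda=1$. It divides Hessians by $\lambda$ and $R$ by $q$. We use this normalization in the rest of this subsection and in all proofs outside Section~\ref{sec:alg}.

The quantizer then has jumps of height at most $1$, spaced at least $1$ apart. Hence, for scalars $z\in\partial\Psi(x)$ and $z'\in\partial\Psi(x')$,
\begin{equation}\label{eq:stair}
(x-x')(z-z')\ge0,\qquad |x-x'|\le|z-z'|+1 .
\end{equation}
Comparing a sum with an integral on each side of the mode gives, for every $c\in\R$,
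\begin{equation}\label{eq:sum}
\sum_k(q_{k+1}-q_k)\,\gamma(a_k-c)\le1+2\gamma(0)\le2 .
\end{equation}

Let $\cG=\{(x,z):z\in\partial\Psi(x)\}\subset\R^{2d}$, and let $\cG_S$ be the part where $S(x)=S$. The set $\cG_S$ is a countable union of $d$-dimensional boxes with free coordinates $(x_S,z_{S^c})$. Let $\nu$ be Lebesgue measure in these coordinates, and define
\[
\Phi(x,z)=\nabla f(x)+z .
\]
Then $x$ is critical exactly when $\Phi(x,z)=-v$ for some $(x,z)\in\cG$. Inside integrals over $\cG$, we abbreviate $S=S(x)$ and $H=H(x)$.

We apply the area formula \cite{EG} box by box. For a locally Lipschitz map $\Lambda$ between $d$-dimensional Euclidean sets and a Borel function $g\ge0$, it reads
\[
\int g\,|\det D\Lambda|=\int\sum_{p\in\Lambda^{-1}(y)}g(p)\,dy .
\]

\begin{lemma}\label{lem:count}
For every Borel set $\cB\subseteq\cG$, we have $\mathbb P(-v\in\Phi(\cB))\le\int_{\cB}|\det H_S|\,\gamma(\Phi)\,d\nu$.
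\end{lemma}
\begin{proof}
On $\cG_S$, the Jacobian of $\Phi$ is block triangular with diagonal blocks $H_S$ and $I$. By the area formula, the integral is the expected number of preimages of $-v$ in $\cB$.
\end{proof}

\subsection{Quantization guarantees}

\paragraph{Losses with a common curvature bound.}
Our main result allows both positive and negative curvature to be much larger than $\lambda$.

\begin{theorem}[Effective dimension bound for all critical points]\label{thm:main}
Let $\cQ$ be finite, and suppose $-M\preceq H(x)\preceq M$ on $\cX$. With probability at least $1-\delta$, every critical point $x$ of $F_v$ satisfies
\[
|S(x)|\le C\left[d_\lambda(M)\,\log\Big(2+\frac{dR\norm M}{q\lambda}\Big)+\log\frac2\delta\right].
\]
\end{theorem}

\begin{itemize}
\item \textbf{The sample size plays no role.} Let $f(x)=\frac1n\sum_i\ell_i((Ax)_i)$ with $|\ell_i''|\le1$. Then we may take $M=\hS:=A^\top A/n$, for any design and for nonconvex $\ell_i$. If the rows of $A$ have norm at most $1$, then $d_\lambda\le1/\lambda$. At $\lambda=n^{-1/2}$ the bound is $\widetilde O(\sqrt n)$. If the eigenvalues of $\hS$ decay like $j^{-\alpha}$ with $\alpha>1$, it is $\widetilde O(\lambda^{-1/\alpha})$.
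\item \textbf{Relation to the bound $n$.} The quantity $d_\lambda(\hS)$ is at most $n$, and it is close to $n$ only if $\hS$ has about $n$ eigenvalues well above $\lambda$. This holds for isotropic designs with $d\gg n$ and moderate $\lambda$, the regime in which \cite{MX} found $1-n/d$ to be tight.
\item \textbf{The solver does not matter.} A single event covers all critical points, including saddles.
\end{itemize}

\paragraph{General supervised learning.}
In a neural network, the directions of high curvature move with $x$, so a common bound $M$ may be wasteful. The next result charges these directions only by their number at the solution. For a matrix $W\succeq0$ chosen independently of $v$, let
\[
r_W(x)=\text{the number of positive eigenvalues of }H(x)-W .
\]

\begin{theorem}[Bounds from the Hessian at the solution]\label{thm:local}
Fix $W\succeq0$.
\begin{enumerate}
\item[(a)] Suppose $H\succeq-\rho I$ on a convex Borel set $\Omega$, where $\rho\ge0$. With probability at least $1-\delta$, every critical point $x\in\Omega$ satisfies
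\[
|S(x)|\le2r_W(x)+70\,\frac{\tr W+\rho d}{\lambda}+\log_2\frac1\delta .
\]
\item[(b)] Let $\cQ$ be finite and $f$ arbitrary. With probability at least $1-\delta$, every global minimizer $x$ satisfies
\[
|S(x)|\le2r_W(x)+5\,\frac Rq\,\frac{\tr W}\lambda+\log_2\frac1\delta .
\]
\end{enumerate}
If $W$ is diagonal, $2r_W(x)$ can be replaced by $r_W(x)$ in both parts.
\end{theorem}

\begin{corollary}[Convex losses]\label{cor:convex}
If $0\preceq H\preceq M$ on $\cX$, then with probability at least $1-\delta$ every minimizer has $|S(x)|\le140\,d_\lambda(M)+\log_2(1/\delta)$.
\end{corollary}
\begin{proof}
Let $W$ be the part of $M$ with eigenvalues at most $\lambda$. Then $r_W(x)$ is at most the number of remaining eigenvalues. Apply part (a) and $\min(1,t)\le2t/(1+t)$.
\end{proof}

Now let $f(x)=\frac1n\sum_i\ell_i(\phi_i(x))$, where $\phi_i(x)$ is the model output on sample $i$, each $\ell_i$ is convex, and both are $C^2$. Then $H=H^{\rm GN}+H^{\rm res}$, with
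\[
H^{\rm GN}=\frac1n\sum_i\ell_i''\,\nabla\phi_i\nabla\phi_i^\top,\qquad H^{\rm res}=\frac1n\sum_i\ell_i'\,\nabla^2\phi_i .
\]
Let $n_\mu(x)\le n$ be the number of eigenvalues of $H^{\rm GN}(x)$ above $\mu$. Part (a) with $W=(\mu+\rho)I$ gives the following replacement for \cite[Theorem~2]{MX}.

\begin{corollary}[Nonlinear models]\label{cor:sup}
Fix $\mu\ge0$, and suppose $\norm{H^{\rm res}}\le\rho$ on a convex Borel set $\Omega$. With probability at least $1-\delta$, every critical point $x\in\Omega$ satisfies
\[
\qr(x)\ge1-\frac{n_\mu(x)}d-70\,\frac{\mu+2\rho}\lambda-\frac{\log_2(1/\delta)}d .
\]
\end{corollary}

Taking $\mu=0$ shows that nonlinearity lowers the rate $1-n/d$ by $O(\rho/\lambda)$, apart from the confidence term. For wide smooth networks with a linear output layer, $\norm{\nabla^2\phi_i}$ is $\widetilde O(\mathrm{width}^{-1/2})$ on balls of fixed radius around a random initialization \cite{LZB}.

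\paragraph{Tightness.}
The effective dimension, the term $\rho/\lambda$ and the random shift are all needed.

\begin{proposition}\label{prop:tight}
Let $\Psi$ be the ridge PAR, and let $x$ denote the minimizer of $F_v$.
\begin{enumerate}
\item[(a)] Fix any $M\succ0$ and any $v$. Let $f(x)=\frac12x^\top Mx-\ip cx$, with $c$ uniform on $q(M+\lambda I)[0,1)^d$. Then $\E_c|S(x)|=d_\lambda(M)$. Hence, for any law of $v$, some $c$ has $\E_v|S(x)|\ge d_\lambda(M)$.
\item[(b)] For every $\rho>0$ there is an analytic model with $n=1$, an absolutely continuous input, a convex loss and $H^{\rm res}=\rho I$, such that for every $v$ the mean of $|S(x)|$ over the input is $d\rho/(\rho+\lambda)$.
\item[(c)] If $v=0$, then for every $\epsilon>0$ there is a loss with $H=\epsilon I$ and $|S(x)|=d$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) By strong convexity, the minimizer $x(c)$ is Lipschitz in $c$. It is determined by $c=Mx+z+v$ with $(x,z)\in\cG$. For almost every $c$ this pair is interior to a box. There $Dx$ is $M_S^{-1}$ padded with zeros, so $\tr(M\,Dx)=|S|$.

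For $k\in\Z^d$ we have $\partial\Psi(x+k)=\partial\Psi(x)+k$. Thus $x(c)-(M+I)^{-1}c$ is periodic under $(M+I)\Z^d$, and its derivative has mean zero over a period. This gives $\E\,Dx=(M+I)^{-1}$, and (a) follows.

(b) Take the model $\phi(x)=\frac\rho2\norm{x-u}^2$, with input $u$ uniform on $[0,1+1/\rho)^d$ and label $-1$. Take a smooth convex loss of the residual with slope $1$ on $[1,\infty)$. Then $f(x)=\frac\rho2\norm{x-u}^2+\text{const}$, and (a) applies with $M=\rho I$.

(c) For $f(x)=\sum_i[\frac\epsilon2(x_i-\frac12)^2-\frac12x_i]$, the minimizer has $x_i=\frac12$ for all $i$.
\end{proof}

With $v=0$ and large $d$, part (b) contradicts \cite[Theorem~2]{MX}. The Jacobian hypothesis there holds in the same sense as for linear models, because for fixed $x$ the gradient $\rho(x-u)$ ranges over $\R^d$ with $u$. The minimizers are bounded, so a finite grid gives the same counterexample. The gap in that proof is that it holds the critical point fixed while varying the data. The theorem of \cite{MX} for generalized linear models is unaffected.

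\subsection{Proofs of the quantization guarantees}

The next lemma controls the rounding noise uniformly over an ellipsoid of gradients. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:offset}
Let $q=\lambda=1$, and let $v$ have independent coordinates of finite variance. Fix $c\in\R^d$ and put
\[
Z(h)=\Psi^*(c+h-v)-\Psi^*(c-v)-\E\big[\Psi^*(c+h-v)-\Psi^*(c-v)\big].
\]
Let $\xi_i=\sigma_i(|v_i-v_i'|+1)$, where $v'$ is an independent copy of $v$ and the $\sigma_i$ are independent uniform signs. Then for $W\succeq0$, $\eta>0$, every convex nondecreasing $\chi$, and either choice of sign,
\[
\E\,\chi\Big(\sup_y\big\{\pm Z(W^{1/2}y)-\eta\norm y^2\big\}\Big)\le\E\,\chi\Big(\frac{\xi^\top W\xi}{4\eta}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first confine the gradients at all critical points to a few deterministic ellipsoids, and then count inside each ellipsoid.

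Adding a tiny multiple of $I$, we may assume $M\succ0$. Let $P$ project onto the eigenvectors of $M$ with eigenvalue at least $1/4$, and let $r$ be its rank. Let $W$ be $M$ with these eigenvalues lowered to $1/4$. Then
\begin{equation}\label{eq:W}
\norm W\le\tfrac14,\qquad\tr W\le\tfrac54d_1(M),\qquad r\le5d_1(M).
\end{equation}

\emph{Step 1: a deterministic cover.}
The Hessian bound gives $\norm{\zeta(x)-\zeta(x')}_{M^{-1}}\le\norm{x-x'}_M$ on $\cX$. Consider the map $x\mapsto(M^{1/2}Px,P\zeta(x))$. Its image lies in a space of dimension $2r$ and has diameter at most $6\norm MR\sqrt d$. Cover the image by closed cubes of diameter $1$. Their nonempty preimages cover $\cX$ by
\[
N\le(1+9dR\norm M)^{2r}
\]
compact \emph{classes}. For $x,x'$ in one class,
\begin{equation}\label{eq:class}
\norm{\zeta(x)-\zeta(x')}_{W^{-1}}^2\le4+\norm{x-x'}_M^2\le5+\norm{x-x'}_W^2 .
\end{equation}

Let $m(t)=\frac d{dt}\E\Psi^*(t-v_1)$ be the mean quantizer. By \eqref{eq:sum}, $0\le m'\le2$. Since $\norm W\le1/4$, it follows that $\norm{m(y)-m(y')}_W\le\frac12\norm{y-y'}_{W^{-1}}$ for all $y,y'\in\R^d$. Define
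\[
e(x)=\norm{x-m(\zeta(x))}_W .
\]
In each class fix a minimizer $x^0$ of $e$. For $x$ in that class, put $h=\zeta(x)-\zeta(x^0)$. By \eqref{eq:class} and the triangle inequality,
\[
\norm h_{W^{-1}}\le3+\norm{x-x^0}_W\le3+2e(x)+\tfrac12\norm h_{W^{-1}} .
\]
Therefore
\begin{equation}\label{eq:h}
\norm h_{W^{-1}}\le6+4e(x).
\end{equation}

\emph{Step 2: localization of critical points.}
Apply Lemma~\ref{lem:offset} with $c=\zeta(x^0)$, $\eta=1/400$ and $\chi(t)=\exp(t/600)$. By Cauchy--Schwarz, $\E\exp(t\xi_i)\le\exp(3t^2)$. With an independent standard Gaussian vector $g$,
\[
\E\exp(\xi^\top W\xi/6)=\E\exp(g^\top W^{1/2}\xi/\sqrt3)\le\E\exp(g^\top Wg)=\det(I-2W)^{-1/2}\le\exp(2\tr W).
\]
Put $Y=600(2\tr W+\log(4N/\delta))$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every class satisfies
\begin{equation}\label{eq:event}
|Z(u)|\le\tfrac1{400}\norm u_{W^{-1}}^2+Y\qquad\text{for all }u\in\R^d .
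\end{equation}

Assume \eqref{eq:event}, let $x$ be a critical point in the class, and write $\zeta=\zeta(x)$. By \eqref{eq:crit} and $m'\le2$, every $u$ satisfies
\[
\ip xu\le\Psi^*(\zeta+u-v)-\Psi^*(\zeta-v)\le\ip{m(\zeta)}u+\norm u^2+Z(h+u)-Z(h).
\]
Choose $u=W(x-m(\zeta))$. Then $\ip{x-m(\zeta)}u=\norm u_{W^{-1}}^2=e(x)^2$ and $\norm u^2\le e(x)^2/4$. Using \eqref{eq:h} and \eqref{eq:event},
\[
\tfrac34e(x)^2\le\tfrac1{200}(6+5e(x))^2+2Y\le\tfrac12+\tfrac14e(x)^2+2Y .
\]
Hence $e(x)^2\le1+4Y$. By \eqref{eq:h}, every critical point in the class satisfies
\begin{equation}\label{eq:loc}
\norm{\zeta(x)-\zeta(x^0)}_{W^{-1}}^2\le D:=C_1\big(\tr W+\log(4N/\delta)\big).
\end{equation}

\emph{Step 3: counting.}
Fix a class and a number $k$. Let $\cB$ be the deterministic set of $(x,z)\in\cG$ such that $x$ is in the class, \eqref{eq:loc} holds, and $|S(x)|\ge k$. Put $y=z-\zeta(x^0)$, so that $\Phi=y-h$. We have
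\[
\norm{y-h}^2+\norm h_{W^{-1}}^2\ge y^\top(I+W)^{-1}y ,
\]
and the density of $\mathcal N(0,I+W)$ at $y$ is $\E_g\gamma(y-W^{1/2}g)$. Thus, on $\cB$,
\[
\gamma(\Phi)\le\exp(D/2)\,\det(I+W)^{1/2}\;\E_g\,\gamma\big(z-\zeta(x^0)-W^{1/2}g\big).
\]
For any fixed $c$, the integral $\int_{\cG_S}\gamma(z-c)\,d\nu$ factors over coordinates. A coordinate outside $S$ contributes $1$, and a coordinate in $S$ contributes at most $2$ by \eqref{eq:sum}. Moreover, $-M_S\preceq H_S\preceq M_S$ implies $|\det H_S|\le\det M_S$. Lemma~\ref{lem:count} now gives
\[
\mathbb P(-v\in\Phi(\cB))\le\exp\Big(\frac{D+\tr W}2\Big)\sum_{|S|\ge k}2^{|S|}\det M_S\le\exp\Big(\frac{D+\tr W}2\Big)\,2^{-k}\det(I+4M).
\]
Finally, $\log\det(I+4M)\le4\tr W+r\log(1+4\norm M)$. The sum of these probabilities over the $N$ classes is therefore at most $\delta/2$ for
\[
k=C\big[\tr W+r\log(2+dR\norm M)+\log(2/\delta)\big].
\]
Together with Step~2 and \eqref{eq:W}, this proves the theorem.
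\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We bound the determinant in Lemma~\ref{lem:count} by a sum of smaller minors. Each of those minors is essentially the Jacobian of an injective map.

\emph{Step 1: a matrix inequality.}
Let $B\succ0$ and $U\succeq0$ be indexed by $S$, and suppose $B-U$ has at most $r$ positive eigenvalues. We claim that
\begin{equation}\label{eq:minor}
2^{|S|-2r}\det B\le\sum_{T\subseteq S}3^{|T|}\det U_T\,\det B_{S\setminus T}.
\end{equation}
Put $G=B^{-1}$. The eigenvalues of $GU$ are nonnegative, and at least $|S|-r$ of them are at least $1$. We use the Cauchy--Binet formula, the inequality $(\det G_{T,T'})^2\le\det G_T\det G_{T'}$ and its analogue for $U$, and then Cauchy--Schwarz:
\begin{align*}
4^{|S|-r}\le\det(I+3GU)&=\sum_{|T|=|T'|}3^{|T|}\det G_{T,T'}\det U_{T',T}\\
&\le\Big(\sum_T\sqrt{3^{|T|}\det G_T\det U_T}\Big)^2\le2^{|S|}\sum_T3^{|T|}\det G_T\det U_T .
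\end{align*}
Jacobi's identity $\det B\,\det G_T=\det B_{S\setminus T}$ gives \eqref{eq:minor}.

If $U$ is diagonal, then $\sum_T\det G_T\det U_T=\det(I+GU)\ge2^{|S|-r}$. In that case \eqref{eq:minor}, and everything below, holds with $r$ in place of $2r$.

\emph{Step 2: a monotone comparison map for (a).}
The bound is trivial for $\rho>1/4$, and the case $\rho=0$ follows by letting $\rho\downarrow0$. So let $0<\rho\le1/4$ and put $\widetilde H=H+2\rho I$. On $\Omega$ we have $\widetilde H\succeq\rho I$ and $-\widetilde H\preceq H\preceq\widetilde H$. Hence $|\det H_S|\le\det\widetilde H_S$.

Let $\beta$ interpolate linearly the points $(a_k,q_k)$, and extend it by constants if $\cQ$ is finite. It is nondecreasing and $1$-Lipschitz, and $|x-\beta(z)|\le1$ whenever $z\in\partial\Psi(x)$. Define
\[
\psi(z)=z-2\rho\beta(z),\qquad\Theta(x,z)=\nabla f(x)+2\rho x+\psi(z).
\]
Then $\psi'\ge1-2\rho\ge1/2$ almost everywhere, and $\norm{\Theta-\Phi}^2\le4\rho^2d$. The second bound gives $\norm\Theta^2/(1+\rho)\le\norm\Phi^2+4\rho d$. Writing $\tilde\gamma$ for the density of $\mathcal N(0,(1+\rho)I)$, we obtain
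\begin{equation}\label{eq:dens}
\gamma(\Phi)\le\exp(3\rho d)\,\tilde\gamma(\Theta).
\end{equation}
Let $\Delta$ denote the difference between two points of $\cG$ lying over $\Omega$. By convexity of $\Omega$ and \eqref{eq:stair},
\begin{equation}\label{eq:mono}
\ip{\Delta x}{\Delta\Theta}\ge\rho\norm{\Delta x}^2+\tfrac12\sum_i|\Delta x_i|\,|\Delta z_i| .
\end{equation}

\emph{Step 3: integrating one minor.}
Fix $T$ with $|T|=k$, and let $\cB_T=\{(x,z)\in\cG:x\in\Omega,\ S(x)\supseteq T\}$. We show that
\begin{equation}\label{eq:IT}
\int_{\cB_T}\det\widetilde H_{S\setminus T}\;\tilde\gamma(\Theta)\,d\nu\le\exp(3\rho d)\,7^k .
\end{equation}
Consider the map $\Lambda=(x_T,\Theta_{T^c})$ on $\cB_T$. Its Jacobian determinant is
\[
\det\widetilde H_{S\setminus T}\prod_{i\notin S}\psi'(z_i)\ge\exp(-3\rho d)\det\widetilde H_{S\setminus T}.
\]
The map is injective. Indeed, $\Delta\Lambda=0$ makes the left side of \eqref{eq:mono} vanish, so $\Delta x=0$. Then $z_T$ is determined by $x_T$, and $z_{T^c}$ is determined by $\Theta_{T^c}$. By the area formula, it suffices to prove
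\[
\int\tilde\gamma(\Theta_T)\,dx_T\le7^k
\]
on each fiber where $\Theta_{T^c}$ is constant. This is clear for $k=0$.

For $k\ge1$ and two points of a fiber, \eqref{eq:mono} and \eqref{eq:stair} give
\[
\ip{\Delta x_T}{\Delta\Theta_T}\ge\tfrac12\big(\norm{\Delta x_T}^2-\sqrt k\,\norm{\Delta x_T}\big).
\]
Thus $\norm{\Delta x_T}\le2\norm{\Delta\Theta_T}+\sqrt k$. Choose a point $(\bar x,\bar z)$ of the fiber where $\norm{\Theta_T}$ is within $\sqrt k/2$ of its infimum. On the whole fiber, $\norm{x_T-\bar x_T}\le4\norm{\Theta_T}+2\sqrt k$, so $\norm{x_T-\bar x_T}^2\le32\norm{\Theta_T}^2+8k$. Since $2(1+\rho)\le5/2$,
\[
\tilde\gamma(\Theta_T)\le(2\pi)^{-k/2}\exp\Big(\frac k{10}-\frac{\norm{x_T-\bar x_T}^2}{80}\Big).
\]
The right side integrates to $(\sqrt{40}\exp(1/10))^k\le7^k$. This proves \eqref{eq:IT}.

\emph{Step 4: proof of (a).}
Put $U=W+2\rho I$. The matrix $\widetilde H_S-U_S=(H-W)_S$ has at most $r_W(x)$ positive eigenvalues. Combining \eqref{eq:minor}, \eqref{eq:dens} and \eqref{eq:IT},
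\[
\int_{x\in\Omega}2^{|S|-2r_W(x)}|\det H_S|\,\gamma(\Phi)\,d\nu\le\exp(6\rho d)\det(I+21U)\le\exp(21\tr W+48\rho d).
\]
By Lemma~\ref{lem:count}, a critical point in $\Omega$ with $|S(x)|-2r_W(x)>t$ exists with probability at most $2^{-t}$ times the right side. Since $48/\log2<70$, part (a) follows.

\emph{Step 5: proof of (b).}
Consider the closed set of $(x,z)\in\cG$ for which $x$ globally minimizes $F_{-\Phi(x,z)}$. On this set $H_S\succeq0$. Points with singular $H_S$ contribute nothing in Lemma~\ref{lem:count}, so we discard them and call the remainder $\cB$.

On the part of $\cB$ where $S\supseteq T$, the map $(x_T,\Phi_{T^c})$ has Jacobian determinant $\det H_{S\setminus T}$. Almost every value of this map has at most one preimage. To see this, fix $x_T$. Then $x_{T^c}$ minimizes a fixed continuous function plus $\ip{v_{T^c}}{\cdot}$ over a box, where $v_{T^c}=-\Phi_{T^c}$. The minimizer is unique wherever the optimal value is differentiable in $v_{T^c}$, which holds almost everywhere by concavity. The vector $z$ is then determined as before.

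Since $x_T\in[-R,R]^T$, the area formula gives
\[
\int_{\cB\cap\{S\supseteq T\}}\det H_{S\setminus T}\;\gamma(\Phi)\,d\nu\le\big(2R/\sqrt{2\pi}\big)^{|T|}\le R^{|T|}.
\]
Repeat Step~4 with $B=H_S$ and $U=W$. The integral there is now at most $\det(I+3RW)\le\exp(3R\tr W)$, and $3/\log2<5$.
\end{proof}

\section{Optimization algorithm}\label{sec:alg}

Theorems~\ref{thm:main} and~\ref{thm:local}(a) apply to any solver, but they assume a Hessian bound over a region. Theorem~\ref{thm:local}(b) assumes none, but it concerns global minimizers. We now obtain a guarantee of the same type from a first-order method. Global smoothness constants affect its running time but not its quantization rate.

\paragraph{Proximal gradient method with drifting slopes.}
Let $\cQ$ be finite. Suppose that on $\cX$ we have $\norm H\le L$ and that $H$ is $L_2$-Lipschitz. Choose $x^0\in\cX$, a curvature threshold $\mu\in(0,L]$, and a tolerance $\theta>0$ with $2L_2\theta\sqrt d\le\mu$. With $F_0=f+\lambda\Psi$, set
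\[
J=\Big\lceil\frac L\mu\Big\rceil,\qquad\epsilon=\min\Big\{1,\frac{\mu\theta}{\lambda q\sqrt d}\Big\},\qquad N=\Big\lceil\frac{F_0(x^0)-\min F_0+\lambda Rqd}{\epsilon^2\lambda Rqd}\Big\rceil .
\]
Draw $v^0\sim\mathcal N(0,q^2I)$. Round $t=0,\dots,N$ has two steps.
\begin{enumerate}
\item Set $v^{t+1}=\sqrt{1-\epsilon^2}\,v^t+\epsilon q\,g^t$, where $g^t$ is a fresh standard Gaussian vector.
\item Starting from $y^0=x^t$, take $J$ steps
\[
y^{s+1}=\prox_{(\lambda/L)\Psi}\big(y^s-(\nabla f(y^s)+\lambda v^{t+1})/L\big),
\]
and set $x^{t+1}=y^J$.
\end{enumerate}
Let $\hat x^t$ be $x^t$ with each coordinate within $\theta$ of $\cQ$ moved to a nearest level. The output is $(\hat x,\hat v)=(\hat x^t,v^t)$, with $t$ uniform on $\{1,\dots,N\}$. Each $v^t$ has law $\mathcal N(0,q^2I)$, and the proximal map has a closed form \cite{PARQ,MX}.

\begin{theorem}[Arbitrary smooth losses]\label{thm:alg}
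Let $s_\mu(x)$ be the number of eigenvalues of $H(x)$ with absolute value above $\mu$. After $(N+1)J$ gradient evaluations, the output satisfies
\[
\E|S(\hat x)|\le\E\,s_\mu(\hat x)+720\,\frac Rq\,\frac{\mu d}\lambda,\qquad
\E\dist\big(0,\partial F_{\hat v}(\hat x)\big)\le\theta\Big(L\sqrt d+5\mu\sqrt{\frac{LR}{\lambda q}}\Big).
\]
\end{theorem}

For a low-bit uniform grid, $R/q$ is a small constant. The quantization rate then tends to one whenever all but a vanishing fraction of the Hessian eigenvalues at the output are at most $\mu=o(\lambda)$ in absolute value. Spectra with a bulk near zero and few outliers are commonly observed in trained networks \cite{GKX}.

The proof is an energy balance. A flat direction among the unquantized coordinates lets the method decrease the objective whenever the slopes move, and the moving slopes can supply only a limited amount of energy.

\begin{proof}
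Let $D_t=F_{v^{t+1}}(x^t)-F_{v^{t+1}}(x^{t+1})$ be the decrease in round $t$. Since $\Psi$ is convex and $\norm H\le L$, the standard descent inequality gives
\begin{equation}\label{eq:desc}
D_t\ge\frac L2\sum_{s<J}\norm{y^{s+1}-y^s}^2 .
\end{equation}

\emph{Energy supplied.}
Updating the slopes changes the objective by $\lambda\ip{v^{t+1}-v^t}{x^t}$. Its mean is at most $\lambda\epsilon^2R\,\E\norm{v^t}_1\le\epsilon^2\lambda Rqd$. Also $\E F_{v^0}(x^0)=F_0(x^0)$, and $\E F_{v^t}(x^t)\ge\min F_0-\lambda Rqd$ for all $t$. Telescoping and the choice of $N$ give
\begin{equation}\label{eq:energy}
\frac1N\sum_{t=0}^N\E D_t\le3\epsilon^2\lambda Rqd .
\end{equation}

\emph{Energy spent.}
Condition on the history before $g^t$ is drawn, and put $S=S(\hat x^t)$. Consider the vectors supported on $S$ and orthogonal to the eigenvectors counted by $s_\mu(\hat x^t)$. Let $P$ project onto this subspace. Its rank satisfies $k_t\ge|S|-s_\mu(\hat x^t)$, and $\norm{PH(\hat x^t)}\le\mu$. Every point of $\cX$ within $\theta$ of $x^t$ is within $2\theta\sqrt d$ of $\hat x^t$, so $\norm{PH}\le2\mu$ at such points. Fix $z\in\partial\Psi(x^t)$ and put
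\[
w=\nabla f(x^t)+\lambda z+\lambda v^{t+1}.
\]

By \eqref{eq:desc} and $L/\mu\le J\le2L/\mu$, every inner iterate has $\norm{y^s-x^t}\le2\sqrt{D_t/\mu}$. Moreover, some step has $L\norm{y^{s+1}-y^s}\le\sqrt{2\mu D_t}$.

Suppose $D_t\le\mu\theta^2/4$. Then all inner iterates are within $\theta$ of $x^t$, and each coordinate in $S$ stays inside one affine piece of $\Psi$. Hence
\[
LP(y^s-y^{s+1})=Pw+P\big(\nabla f(y^s)-\nabla f(x^t)\big).
\]
At the step just chosen, this gives $\norm{Pw}\le(\sqrt2+4)\sqrt{\mu D_t}$. In all cases, therefore,
\[
D_t\ge\min\Big\{\frac{\norm{Pw}^2}{30\mu},\ \frac{\mu\theta^2}4\Big\}.
\]

Now $w$ is a fixed vector plus $\lambda\epsilon q\,g^t$. For at least one of $g^t$ and $-g^t$, we have $\norm{Pw}\ge\lambda\epsilon q\norm{Pg^t}$. A chi-squared variable $X$ with $k$ degrees of freedom satisfies $\E\min(X,k)\ge k-\frac12\sqrt{2k}\ge k/4$. Since $\lambda\epsilon q\sqrt d\le\mu\theta$, we conclude that
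\[
\E[D_t\mid\text{history}]\ge\frac{(\lambda\epsilon q)^2}{240\mu}\,k_t .
\]
Averaging over $t$ and using \eqref{eq:energy} proves the first bound.

\emph{Criticality.}
The last proximal step of round $t-1$ provides an element of $\partial F_{v^t}(x^t)$ of norm at most $2L\norm{y^J-y^{J-1}}\le\sqrt{8LD_{t-1}}$. Moving a coordinate to an adjacent level only enlarges $\partial\Psi$, and passing to $\hat x^t$ changes $\nabla f$ by at most $L\theta\sqrt d$. The second bound follows from \eqref{eq:energy}, Jensen's inequality and the choice of $\epsilon$.
\end{proof}

\section{Statistical guarantees for linear regression}\label{sec:stat}

\paragraph{PAR formulation.}
Let $\Psi$ be the ridge PAR. We take $v=q(g+u)$, where $g$ is standard Gaussian and $u$ is independent and uniform on $[-\frac12,\frac12]^d$. The uniform part makes the quantizer unbiased. The results of Section~\ref{sec:quant} still apply, because conditionally on $u$ its linear term can be absorbed into $f$.

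\paragraph{Data model.}
Let $f(x)=\frac1{2n}\norm{Ax-b}^2$ for an arbitrary fixed design, and write $d_\lambda=d_\lambda(\hS)$. Let $x_{\rm ridge}$ minimize $f(x)+\frac\lambda2\norm x^2$, and let $x_{\rm PAR}$ minimize $F_v$. Define the fully quantized vector $x_{\rm Q}\in q\Z^d$ by rounding the unquantized coordinates of $x_{\rm PAR}$ to adjacent levels, independently and without bias.

\begin{theorem}\label{thm:stat}
For all $A$, $b$, $q$ and $\lambda$,
\begin{align*}
\E\norm{x_{\rm PAR}-x_{\rm ridge}}_{\hS}^2&\le7\lambda q^2d_\lambda,\\
\E\norm{x_{\rm Q}-x_{\rm ridge}}_{\hS}^2&\le7\lambda q^2d_\lambda+q^2(35d_\lambda+1)\max_i\hS_{ii}.
\end{align*}
\end{theorem}

\paragraph{Statistical guarantee.}
Suppose $b=Ax^\star+\varepsilon$, with independent centered noise of variance $\sigma^2$. The bias--variance formula for ridge regression gives $\E\norm{x_{\rm ridge}-x^\star}_{\hS}^2\le\lambda\norm{x^\star}^2/4+\sigma^2d_\lambda/n$. Hence
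\[
\E\norm{x_{\rm PAR}-x^\star}_{\hS}^2\le\frac\lambda2\norm{x^\star}^2+\frac{2\sigma^2d_\lambda}n+14\lambda q^2d_\lambda .
\]
The ridge bound is preserved up to a constant when $q\le\norm{x^\star}/\sqrt{d_\lambda}$. The corresponding condition in \cite{MX} is $q\le\norm{x^\star}/\sqrt d$. If $d_\lambda\ge1$ and $\max_i\hS_{ii}\le\lambda$, the same conclusion holds for $x_{\rm Q}$. For columns of equal norm, the last condition is $d\ge\tr\hS/\lambda$.

\paragraph{Comparison with direct rounding.}
Unbiased rounding of $x_{\rm ridge}$ can cost $q^2\tr\hS/4$. In contrast, $\lambda d_\lambda\le\sum_j\min(\mu_j,\lambda)$, where the $\mu_j$ are the eigenvalues of $\hS$. Training with PAR thus caps the contribution of each eigenvalue at $\lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Put $M=\hS$, $c=x_{\rm ridge}$ and $\Delta=x_{\rm PAR}-c$. Then $\zeta(c)=c$, and $\zeta(x_{\rm PAR})=c+h$ with $h=-M\Delta$.

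The quantizer rounds to the nearest integer. Because of the uniform part of $v$, we have $\frac d{dt}\E\Psi^*(t-v_1)=t$. With $Z$ as in Lemma~\ref{lem:offset}, condition \eqref{eq:crit} gives
\[
\ip{x_{\rm PAR}}h\ge\Psi^*(c+h-v)-\Psi^*(c-v)=\ip ch+\tfrac12\norm h^2+Z(h).
\]
Since $\ip\Delta h=-\norm\Delta_M^2$, this says $\norm\Delta_M^2+\frac12\norm h^2\le-Z(h)$.

Let $W=M(M+I)^{-1}$ and $y=-(M+M^2)^{1/2}\Delta$. Then $h=W^{1/2}y$ and $\norm y^2=\norm\Delta_M^2+\norm h^2$. Therefore
\[
\tfrac12\norm\Delta_M^2\le-Z(W^{1/2}y)-\tfrac12\norm y^2 .
\]
Apply Lemma~\ref{lem:offset} with $\eta=1/2$ and $\chi(t)=t$. Since $\E\xi_i^2\le(\sqrt{13/6}+1)^2\le7$, we get
\[
\E\norm\Delta_M^2\le\E\,\xi^\top W\xi\le7\tr W .
\]
This is the first bound.

The final rounding adds at most $\frac14\max_iM_{ii}\cdot\E|S(x_{\rm PAR})|$ to the mean squared error. Integrating the tail bound of Corollary~\ref{cor:convex} gives $\E|S(x_{\rm PAR})|\le140\,d_1(M)+2$, which proves the second bound.
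\end{proof}

\section{Conclusion and future directions}\label{sec:end}

With randomly shifted slopes, a convex PAR leaves at most about $\min(1,\mu/\lambda)$ coordinates unquantized for each direction of curvature $\mu$. Up to a logarithm, this holds at every critical point of a nonconvex loss, and it does not require more parameters than samples. In linear regression, the same count bounds the statistical cost of quantization. Three questions are left open.
\begin{itemize}
\item \textbf{The logarithm.} In the proof of Theorem~\ref{thm:main}, it multiplies only the number of eigenvalues of size at least $\lambda/4$. We do not know whether it is needed for nonconvex losses.
\item \textbf{Nonsmooth networks.} All our results assume a $C^2$ loss. For ReLU networks, the kinks of the loss would have to be counted as curvature.
\item \textbf{Stochastic gradients.} Theorem~\ref{thm:alg} uses exact gradients, and we have not optimized its polynomial running time. Minibatch noise with momentum might be able to replace the drift of the slopes.
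\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lem:offset}}\label{app}

We follow the symmetrization and contraction argument of \cite[Theorem~4.12]{LT}, keeping the quadratic offset. Define
\[
\varphi_i(t)=\big[\Psi^*(c_i+t-v_i)-\Psi^*(c_i-v_i)\big]-\big[\Psi^*(c_i+t-v_i')-\Psi^*(c_i-v_i')\big].
\]
Then $Z(h)=\E_{v'}\sum_i\varphi_i(h_i)$ and $\varphi_i(0)=0$. By \eqref{eq:stair}, $\varphi_i$ is Lipschitz with constant $L_i=|v_i-v_i'|+1$. Exchanging $v_i$ and $v_i'$ changes the sign of $\varphi_i$ and preserves $L_i$. By Jensen's inequality, the left side of the lemma is therefore at most
\begin{equation}\label{eq:sym}
\E\,\chi\Big(\sup_y\Big\{\sum_i\sigma_i\varphi_i\big((W^{1/2}y)_i\big)-\eta\norm y^2\Big\}\Big).
\end{equation}

Fix $v$, $v'$ and all signs except $\sigma_i$. Write $t(y)=(W^{1/2}y)_i$, and let $p(y)$ be the sum of the other terms, including the offset. Put
\[
A_\pm=\sup_y\{p(y)\pm\varphi_i(t(y))\},\qquad B_\pm=\sup_y\{p(y)\pm L_it(y)\}.
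\]
These numbers are finite. The Lipschitz bound gives
\[
A_++A_-\le\sup_{y,y'}\{p(y)+p(y')+L_i|t(y)-t(y')|\}=B_++B_- .
\]
The bound $|\varphi_i(t)|\le L_i|t|$ gives $\max(A_+,A_-)\le\max(B_+,B_-)$. Thus $(B_+,B_-)$ weakly majorizes $(A_+,A_-)$, and
\[
\chi(A_+)+\chi(A_-)\le\chi(B_+)+\chi(B_-).
\]
So replacing $\varphi_i(t)$ by $L_it$ does not decrease \eqref{eq:sym}. After doing this for each $i$ in turn, the supremum becomes
\[
\sup_y\big\{\ip\xi{W^{1/2}y}-\eta\norm y^2\big\}=\frac{\xi^\top W\xi}{4\eta},
\]
which proves the lemma. \qed

\end{document}
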